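# A Sharp Channel Threshold for Recovering Coarse and Fine Latent States under Generic Non-Invertible Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Forecasting models often separate fine latent variables, which receive an innovation at every step, from coarse ones, whose innovations are mostly zero. Their guarantees usually assume that the latent state can be read off the observations. We study when it can. We consider noiseless observations through almost every $C^1$ mixing function, with coarse latents that follow an analytic diffeomorphism between hidden, independently timed, continuously distributed innovations. First, we compute from the innovation pattern an integer that gives the exact dimension of the remaining uncertainty about a state, and that certifies exact recovery when it is negative. Second, let $k\ge1$ be the number of channels minus the number of fine latents, and let $\alpha$ be the mean number of coarse innovations per step. As the number $n$ of coarse latents grows, with $k,\alpha$ fixed and comparable innovation rates, the optimal probability of recovering a state from the whole series tends to $1$, $1/2$ or $0$ according as $\alpha<k$, $\alpha=k$ or $\alpha>k$. We find the entire transition profile, which has width $1/n$ and does not depend on the dynamics or the mixing. Third, for every $k\ge1$, the observed law identifies the coarse latents component-wise among models of this kind that have no more latents and admit an encoder.

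## 1 Introduction

Time series in energy, finance and climate are driven by many more factors than are measured. A probabilistic forecast therefore carries two kinds of uncertainty: future innovations, and ignorance of the present latent state. Zhou et al. [Zhou *et al.*] propose to sharpen forecasts by separating fine latents from coarse latents with sparse innovations. Their identifiability argument relies on an invertible mixing, so it needs a channel for every latent. This leaves open how much uncertainty sparsity itself can remove.

One line of work studies the identifiability of nonlinear mixtures. Temporal variability [Yao *et al.*, 2022] and sparse changes [Locatello *et al.*, 2020; Klindt *et al.*, 2021; Ahuja *et al.*, 2022] identify latents under injective mixing. Chen et al. [Chen *et al.*, 2024] allow non-invertible mixing, provided that the state is a function of a window of observations. Li et al. [Li *et al.*, 2025] require injective conditional operators. In each case, some form of invertibility is a hypothesis.

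A second line of work proves invertibility. Delay embedding theorems reconstruct deterministic systems from generic observations [Takens, 1981; Sauer *et al.*, 1991; Barański *et al.*, 2020], and randomly forced systems when the forcing is given [Stark *et al.*, 2003]. For linear systems, inversion is understood when outputs outnumber inputs [Anderson and Deistler, 2008] or inputs are sparse [Poe *et al.*, 2024], and there are blind identification results [Poe *et al.*, 2026]. Wu and Verdú [Wu and Verdú, 2010] find the compression threshold of sparse i.i.d. sources when each measurement may combine a whole block. These results do not cover our setting. Here every latent has its own hidden noise source, the sources may far outnumber the channels, and one nonlinear map sees only the present state.

Our starting point is that innovations create unknowns and observations remove them, like arrivals and services in a queue. Consider two generic noiseless channels, one fine latent, and 1000 coarse latents that each innovate once per 2000 steps on average. Half an unknown arrives per step, and the spare channel can remove one. Under the assumptions of Section 2, we show that a forecaster who knows the model knows all 1001 latents exactly at least half of the time.

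Theorem 1 makes this count exact on every finite window. Theorem 2, the main result, derives an all-or-nothing transition and its profile in the limit of many coarse latents with comparable rates and a fixed number of spare channels. Theorem 3 shows that the model need not be known in advance.

## 2 Preliminaries

The latent state is $z_t=(s_t,c_t)\in\mathbb R^{n_s}\times\mathbb R^{n}$, with $n_s\ge1$ fine and $n\ge1$ coarse coordinates. We observe
$$x_t=g(s_t,c_t)\in\mathbb R^m,\qquad g\in C^1. \tag{1}$$
Let $A_t\subseteq[n]$ be the hidden set of coarse coordinates that innovate at time $t$. The process $(z_t,A_t)_{t\in\mathbb Z}$ is stationary and satisfies:

- **A1 (Sparse innovations).** Given the past, each $i$ belongs to $A_t$ independently with a fixed probability $\lambda_i\in(0,1)$. If $i\notin A_t$, then $c_{t,i}=F_i(c_{t-1})$.
- **A2 (Positive density).** The state $z_t$ has a positive Lebesgue density. Given the past and $A_t$, the vector $(s_t,(c_{t,i})_{i\in A_t})$ has a positive density that depends only on $(z_{t-1},A_t)$.
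- **A3 (Regular drift).** $F$ is a real-analytic diffeomorphism of $\mathbb R^n$.

Thus $z$ is a Markov chain, and almost surely $A_t=\{i:c_{t,i}\ne F_i(c_{t-1})\}$. The identity drift gives piecewise constant regimes, and rotations give seasonal factors. Write
$$k=m-n_s,\qquad \alpha=\sum_i\lambda_i,\qquad N_t=|A_t|.$$

A property holds for **almost every $g$** if, for every $g_0\in C^1$ and $\eta>0$, it holds with probability one for
$$g(z)=g_0(z)+\eta\sum_{\beta\in\mathbb N^{n_s+n}}\xi_\beta\,z^\beta/\beta!,\qquad \xi_\beta\ \text{i.i.d. }\mathcal N(0,I_m). \tag{2}$$
The series is almost surely entire. Once drawn, $g$ is fixed.

## 3 Approach

### 3.1 Counting Degrees of Freedom

Fix a finite interval of times $T$ and its *pattern* $a=(A_t)_{t\in T,\,t>\min T}$. Let $\theta$ collect the first state, the later fine states, and the new values of the innovating coarse coordinates. Then $z_T=\Phi_a(\theta)$ for an analytic map $\Phi_a$, and $\theta$ has a positive density given $a$.

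Put $J_t=DF(c_{t-1})$, and let $\mathbb R^A$ be the span of the coordinate vectors in $A$. The image of $D\Phi_a$ is
$$\mathcal T=\{(\dot s_t,\dot c_t)_{t\in T}:\ \dot c_t-J_t\dot c_{t-1}\in\mathbb R^{A_t}\text{ for }t>\min T\}.$$
For $I\subseteq T$, let $\operatorname{rk}(I)$ be the dimension of the projection of $\mathcal T$ to the times in $I$. The number of unknowns minus the number of equations on $I$ is
$$\delta(I)=\operatorname{rk}(I)-m|I|.$$

To compute it, set $R(u,u)=\{0\}$, $R(u,v)=J_vR(u,v-1)+\mathbb R^{A_v}$, and $r(u,v)=\dim R(u,v)$. The earliest state in $I$ contributes $n_s+n$ dimensions, because each $J_t$ is invertible. Once the state at $u$ is fixed, the state at $v>u$ contributes $n_s+r(u,v)$. Hence $\delta(\emptyset)=0$ and
$$\delta(\{t_0<\dots<t_j\})=n-k+\sum_{i=1}^j\big(r(t_{i-1},t_i)-k\big). \tag{3}$$

The **deficit** at time $t\in T$ is
$$D_t=\min_{I\ni t}\delta(I)-\min_{I\not\ni t}\delta(I). \tag{4}$$
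For $B\subseteq T\setminus\{t\}$, define $D_t^B$ by restricting both minima to $I\supseteq B$. This corresponds to revealing the states $z_B$. For any $B\subseteq T$, also put
$$\rho(B)=m|T|+\min_{I\supseteq B}\delta(I).$$

Call $\theta$ *regular* if every $\operatorname{rk}(I)$ takes its largest value for the pattern $a$. By analyticity, regular points form an open set of full measure. So, for a given $F$, all these quantities are almost surely functions of the pattern.

### 3.2 A Decoder That May Abstain

An *explanation* of $x_T$ is a pattern $a'$ with a regular $\theta'$ whose path $z'=\Phi_{a'}(\theta')$ satisfies $g(z'_u)=x_u$ for all $u\in T$. The decoder $\chi_t$ considers the explanations whose own deficit at $t$ is negative. If some exist and all give the same $z'_t$, it returns that value. Otherwise it returns "?".

## 4 Theoretical Analysis

**Definition 1 (Recovery and coverage).** *A $j$-dimensional confidence set is a Borel set of pairs (data, state) whose section at every data value has Hausdorff dimension at most $j$. Its coverage is the probability that it contains the true pair. For $T\subseteq\mathbb Z$, let $p_j(T)$ be the supremum of the coverage of $z_0$ using the data $x_T$. Let $p_*(T)$ be the supremum of $P(\chi(x_T)=z_0)$ over Borel maps $\chi$.*

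These procedures may depend on the model. Note that $p_*\le p_0$.

**Theorem 1 (Exact dimension of latent uncertainty).** *Assume A1–A3. For almost every $g$, the following hold for all finite intervals $T$ and all $t\in T$.*

*(a) The decoder $\chi_t$ is Borel. Almost surely $\chi_t(x_T)\in\{z_t,?\}$, and $\chi_t(x_T)=z_t$ on $\{D_t<0\}$.*

*(b) For every integer $j\ge0$ and $B\subseteq T\setminus\{t\}$, the best coverage of $z_t$ by a $j$-dimensional confidence set based on $(x_T,z_B)$ is $P(D^B_t\le j)$.*

*(c) Given the pattern, the law of $x_T$ vanishes on sets of zero $\rho(\emptyset)$-dimensional Hausdorff measure.*

We call such a $g$ **generic**.

**Proof Sketch.** A false explanation with negative deficit would solve more generic equations than it has unknowns. Parts (b) and (c) follow from a rank formula. The split into negative, zero and positive deficit is analogous to the decomposition of [Dulmage and Mendelsohn, 1958]. Appendix A gives the proof.

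**Theorem 2 (Sharp threshold and its profile).** *Consider models satisfying A1–A3, with generic mixing functions, in which $n\to\infty$, $k\ge1$ is fixed, and $\max_i\lambda_i/\min_i\lambda_i$ is bounded. Suppose that*
$$2n(\alpha-k)/k\to\gamma\in[-\infty,\infty].$$
*Let $Y,Y'$ be independent with density proportional to $e^{\gamma y}$ on $[0,1]$. They equal $0$ if $\gamma=-\infty$ and $1$ if $\gamma=\infty$. Then*
$$p_*(\mathbb Z)\ \to\ P(Y+Y'<1)=\frac{1+(\gamma-1)e^\gamma}{(e^\gamma-1)^2}, \tag{5}$$
*with values $1,\frac12,0$ at $\gamma=-\infty,0,\infty$. Moreover, for every $0<y<1$,*
$$p_{\lfloor yn\rfloor}(\mathbb Z)\to P(Y+Y'\le1+y),\qquad p_{\lfloor yn\rfloor}(\mathbb Z_{\le0})\to P(Y\le y). \tag{6}$$

**Proof Sketch.** Near the threshold, (4) reduces, up to $o(n)$, to a problem about a random walk alone. Its solution involves two independent queues with buffer $n-k$, one driven by the past and one by the future. They leave uncertainty of dimensions about $nY$ and $nY'$, and the combined deficit is about $n(Y+Y'-1)$. Monotonicity gives the cases $\gamma=\pm\infty$. Appendix B gives the proof.

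**Corollary 1 (Oracle forecasts).** *Assume A1–A3, generic $g$, and $\alpha<k$. For every $n$, with probability at least $1-\alpha/k$, the conditional law of $(x_t)_{t\ge1}$ given $(x_t)_{t\le0}$ equals its conditional law given $z_0$.*

**Implication of theoretical results.** The critical number of channels is $n_s+\alpha$, the mean number of nonzero innovations per step. With a fixed margin above it, almost every state is recovered exactly. With a fixed margin below it, even the entire past and future leave uncertainty in $(1-o(1))n$ dimensions. The limits do not depend on $F$, on the densities, or on the generic $g$, all of which may vary with $n$.

We now let the model be unknown. A window is *quiet* if its pattern is empty.

**Theorem 3 (Identification with one spare channel).** *Assume A1–A3, $k\ge1$, and generic $g$. Let a fitted model satisfy A1–A3 with $\hat n_s\le n_s$, $\hat n\le n$ and any $\hat g\in C^1$, and let it generate the same observed law.*

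*(a) The dimensions agree. There are a permutation $\sigma$ and a Borel map*
$$h(\hat s,\hat c)=\big(h^s(\hat s,\hat c),h^c(\hat c)\big),\qquad h^c(\hat c)_i=h_i(\hat c_{\sigma(i)}),$$
*such that $\hat\lambda_{\sigma(i)}=\lambda_i$ and, almost everywhere, $\hat g=g\circ h$ and $h^c\circ\hat F=F\circ h^c$. In every coupling of the two models with the same observations, $z_t=h(\hat z_t)$ almost surely on $\{D_t<0\}$, for every window.*

*(b) Suppose also:*

- ***A4 (Encoder).** On quiet windows of some fixed length, the first and last fitted states are almost surely Borel functions of the window's observations.*

*Then $h$ and each $h_i$ are bijections up to null sets, and $(h(\hat z_t))_t$ has the law of $(z_t)_t$.*

*(c) Suppose A4 and:*

- ***A5 (Autonomous fine dynamics).** In both models, the fine process is a Markov chain independent of the coarse process. Distinct true fine states have distinct transition laws.*

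*Then $h^s$ depends only on $\hat s$ and is a bijection up to null sets.*

**Proof Sketch.** Quiet windows form the lowest-dimensional part of the observed law, so both models must explain them in the same way. A state decoded from both its past and its future is a function of the fitted state, as in the common information of [Gács and Körner, 1973]. We then use single-coordinate changes, following the idea of [Locatello *et al.*, 2020; Ahuja *et al.*, 2022]. Appendix C gives the proof.

**Implication of theoretical results.** Theorem 3 places no condition on $\alpha$. The model can therefore be identifiable even when its states are almost never recoverable. By Theorem 1, A4 holds for almost every $\hat g$.

## 5 Summary

Under A1–A3 and generic noiseless mixing, an explicit deficit determines the dimension of latent uncertainty. For many coarse latents with comparable rates and a fixed number of spare channels, recovery has a sharp threshold at the mean innovation count, with profile (5). These results concern exact observations and population laws. They give no efficient algorithm or finite-sample rate, and the maps in Theorem 3 are only shown to be measurable.

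## Appendix A: Proof of Theorem 1

### A.1 The Rank Formula

We use Rado's theorem [Rado, 1942] in its deficiency form. For subspaces $E_1,\dots,E_q$ of a finite-dimensional vector space,
$$\max_{e_i\in E_i}\dim\operatorname{span}(e_1,\dots,e_q)=\min_{H\subseteq[q]}\Big(\dim\sum_{i\in H}E_i+q-|H|\Big).$$

**Lemma 1.** *Fix any pattern and any invertible matrices $J_t$.*

*(i) For $G_u\in\mathbb R^{m\times(n_s+n)}$, the map $\dot z\mapsto(\dot z_B,(G_u\dot z_u)_{u\in T})$ on $\mathcal T$ has rank at most $\rho(B)$. Equality holds for almost every $(G_u)$.*

*(ii) Enlarging the sets $A_u$, with the $J_u$ fixed, cannot decrease $\max(D_t^B,-1)$.*

*Proof.* More generally, give $G_u$ some number $m_u$ of rows. Apply Rado's theorem with $m_u$ copies of the space of functionals on $\mathcal T$ that depend only on $\dot z_u$. A minimizing $H$ may be taken to contain all or none of the copies for each $u$. The largest rank is therefore
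$$\min_I\Big[\operatorname{rk}(I)+\sum_{u\notin I}m_u\Big],$$
and it is attained off the zero set of a nonzero minor. Revealing $\dot z_u$ is equivalent to taking $m_u\ge n_s+n$ generic rows, in which case the minimum may be restricted to $I\ni u$. This proves (i).

For (ii), give $G_t$ only $m-1$ rows, and let $\mathcal K$ be the kernel of the map in (i). For almost every $(G_u)$, the dimension of $\{\dot z_t:\dot z\in\mathcal K\}$ is the rank gained by revealing $\dot z_t$. By the formula above, this is $(D_t^B+1)^+$. Enlarging the pattern enlarges $\mathcal T$ and hence $\mathcal K$. Choosing $(G_u)$ generic for both patterns proves (ii). ∎

### A.2 Proof of Part (a)

We use polynomial perturbations as in [Sauer *et al.*, 1991], and we fix one path before applying Fubini's theorem as in [Barański *et al.*, 2020].

There are countably many windows, so fix $T$. Condition on the coefficients in (2) of degree at least $2|T|$. Then $g=g_1+P$, where $P$ has a density on the space $\mathcal P$ of polynomial maps of degree below $2|T|$. By Lagrange and Hermite interpolation, these maps realize arbitrary values at $2|T|$ distinct points, and arbitrary derivatives at $|T|$ distinct points.

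Fix a path $z_T$ with distinct states. This holds almost surely, since $s_T$ has a density. For almost every $P$, the observations $x_u$ are distinct too.

Suppose that an explanation $z'$, with pattern $a'$, has negative deficit at $t$ but $z'_t\ne z_t$. Primes will denote its ranks. Let $I$ minimize $\delta'$, so that $t\in I$, and put $H=\{u\in I:z'_u\ne z_u\}$. The set $I\setminus H$ omits $t$, so $\delta'(I)<\delta'(I\setminus H)$. That is,
$$\operatorname{rk}'(I)-\operatorname{rk}'(I\setminus H)<m|H|. \tag{7}$$

Let $\mathcal Y$ be the set of restrictions to $H$ of regular paths with pattern $a'$ that agree with $z$ on $I\setminus H$. This set contains $z'_H$ and does not depend on $P$. By the constant rank theorem, it is a countable union of manifolds whose dimension is the left side of (7).

The $2|H|$ points $z_u,z'_u$, $u\in H$, are distinct, because different times have different observations. Wherever this distinctness holds, the map
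$$(y,P)\mapsto\big(g(y_u)-g(z_u)\big)_{u\in H}\in\mathbb R^{m|H|},\qquad y\in\mathcal Y,$$
is a submersion in $P$. By (7), its zero set is a countable union of $C^1$ manifolds of dimension less than $\dim\mathcal P$. Their projection to $\mathcal P$ is null. There are finitely many triples $(a',I,H)$, so for almost every $P$ no such $z'$ exists.

The set of pairs $(g,z_T)$ admitting such a $z'$ is a projection of a Borel set, hence universally measurable. By Fubini's theorem, for almost every $g$, almost surely every explanation with negative deficit at $t$ is correct at $t$. On $\{D_t<0\}$ the true path is one of them.

Finally, the pairs $(x_T,z'_t)$ given by these explanations form a $\sigma$-compact set. So do the sets of $x_T$ with at least one, or at least two, values of $z'_t$. Thus $\chi_t$ has a Borel graph and is Borel. ∎

### A.3 Proof of Parts (b) and (c)

For each pattern, let $\Psi^B(\theta)=(z_B,x_T)$. Call a regular $\theta$ *good* if $D\Psi^B$ has rank $\rho(B)$ for every $B$. By the upper bound in Lemma 1(i) and lower semicontinuity of rank, good points form an open set. By Lemma 1(i), interpolation of the derivatives $G_u=Dg(z_u)$, and Fubini's theorem, this set has full measure for almost every $g$.

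We have $\rho(B\cup\{t\})-\rho(B)=(D_t^B)^+$. Near a good point, the constant rank theorem therefore gives $C^1$ coordinates $(\zeta_1,\zeta_2,\zeta_3)$ with these properties:

- $\zeta_1$ consists of $\rho(B)$ components of $\Psi^B$, and $\Psi^B$ depends only on $\zeta_1$.
- $\zeta_2$ consists of $(D_t^B)^+$ components of $z_t$, and $z_t$ depends only on $(\zeta_1,\zeta_2)$.

Countably many such charts cover the good points, and the law of $\zeta$ has a density in each.

Suppose $D_t^B>j$. For fixed $\zeta_1$, the section of a $j$-dimensional confidence set projects to a null set of values of $\zeta_2$. It therefore contains $z_t$ with probability zero. So coverage is at most $P(D_t^B\le j)$.

Conversely, take all pairs $(\Psi^B(\theta),z_t)$ arising from good points of patterns with $D_t^B\le j$. This set is $\sigma$-compact. Each chart contributes dimension at most $j$ to each section, and the coverage is at least $P(D_t^B\le j)$. This proves (b).

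For (c), take $B=\emptyset$. A set of zero $\rho(\emptyset)$-dimensional measure projects to a null set of values of $\zeta_1$. ∎

## Appendix B: Proofs of Theorem 2 and Corollary 1

Define a random walk by $S_v-S_u=\sum_{u<w\le v}(N_w-k)$. Since $r(w-1,w)=N_w$, the consecutive times $u,\dots,v$ contribute $S_v-S_u$ to the sum in (3).

Until Section B.4, let $\gamma$ be finite. Then $\alpha-k=O(1/n)$ and $c/n\le\lambda_i\le C/n$ for some constants $c,C>0$. Beyond this, our analysis of the deficit uses only the following property:

(∗) For some filtration $(\mathcal F_t)$, the matrix $J_t$ is invertible and $\mathcal F_{t-1}$-measurable, while $A_t$ is $\mathcal F_t$-measurable, is independent of $\mathcal F_{t-1}$, and contains each $i$ independently with probability $\lambda_i$.

Fix $M>0$, and put $L=\lceil Mn^2\rceil$, $b=\lfloor n^{1/10}\rfloor$ and $\ell=\lceil n^{11/10}\rceil$.

### B.1 Only Long Gaps Matter

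A *gap* of $I$ is a pair $u<v$ of consecutive elements with $v-u\ge2$. It is *short* if $v-u\le b$, *medium* if $b<v-u\le\ell$, and *long* otherwise. Let
$$\kappa(u,v)=\sum_{u<w\le v}N_w-r(u,v)$$
count the innovations that add no dimension. Both $r(u,v)$ and $\kappa(u,v)$ are nondecreasing in $v$. Filling the gap changes $\delta$ by
$$\Delta(u,v)=S_v-S_u-r(u,v)+k=\kappa(u,v)-k(v-u-1).$$

**Lemma 2.** *With probability tending to one, the following hold for all possible gaps in $[-L,L]$.*

*(i) Every long gap has $r(u,v)=n$.*

*(ii) Every medium gap has $\Delta<0$, as does every short gap with $u<0<v$.*

*(iii) For every $I$, the sum of $\Delta^+$ over its short gaps is at most $n^{3/4}$.*

*Proof.* Fix $u$. Given $\mathcal F_{w-1}$, let $C_w$ be the lexicographically first set of $n-r(u,w-1)$ coordinates whose unit vectors complement $J_wR(u,w-1)$. Then
$$r(u,w)-r(u,w-1)\ge|A_w\cap C_w|,\qquad \kappa(u,v)\le\sum_{u<w\le v}|A_w\setminus C_w|. \tag{8}$$
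The first inequality gives $E[n-r(u,u+\ell)]\le n(1-c/n)^\ell$. Markov's inequality and a union bound over $u$ prove (i).

Let $\mathcal G$ be the event that $|S_{u+j}-S_u|\le j^{2/3}$ for all $|u|\le L$ and $b\le j\le\ell$. Bernstein's inequality and a union bound give $P(\mathcal G)\to1$.

Fix such a $j$. On $\mathcal G$, we have $r(u,w)\le2kj$ for all $w\le u+j$. Stop the sum in (8) if this bound fails. Each remaining term is conditionally a sum of independent Bernoulli variables with total mean at most $2kjC/n$. Hence the stopped sum $X$ satisfies $E\,\tau^X\le e^{(\tau-1)\mu}$ for $\tau\ge1$, where $\mu=2kCj^2/n$. Chernoff's bound gives
$$P\big(\mathcal G,\ \kappa(u,u+j)\ge i\big)\le\Big(\frac{2ekCj^2}{in}\Big)^i. \tag{9}$$

For a medium gap, take $j=\min(v-u,\lfloor n^{9/10}\rfloor)$ and $i=\lceil j/4\rceil$. Then (9) is smaller than every power of $1/n$. So with probability tending to one, every medium gap satisfies
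$$r(u,v)\ge r(u,u+j)\ge kj-j^{2/3}-j/4\ge j/2>k+(v-u)^{2/3}.$$
The last step uses $\ell^{2/3}=o(n^{9/10})$. On $\mathcal G$, this gives $\Delta(u,v)<0$.

A short gap with $\Delta\ge0$ requires $\kappa(u,u+b)\ge1$. By (9), the probability that $\mathcal G$ holds and this occurs for some $u\in(-b,0)$ is $O(b^3/n)\to0$. This completes (ii).

A short gap with $\Delta>0$ requires $\kappa(u,u+b)\ge2$, and on $\mathcal G$ it has $\Delta\le2kb$. On $\mathcal G$, the sum in (iii) is thus at most $2kb\sum_{|u|\le L}\mathbf 1\{\kappa(u,u+b)\ge2\}$. By (9), its expectation on $\mathcal G$ is $O(Lb^5/n^2)=O(n^{1/2})$. Markov's inequality proves (iii). ∎

### B.2 Removing the Dynamics

Take either $T=[-L,L]$ with $B=\emptyset$ or $\{-L,L\}$, or $T=[-L,0]$ with $B=\emptyset$ or $\{-L\}$. All sets $I$ below contain $B$.

Put $\bar n=n-k$. If $I$ consists of maximal intervals $[u_i,v_i]$, define
$$\delta^*(I)=\sum_i(\bar n+S_{v_i}-S_{u_i}).$$
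Define $D^*$ from $\delta^*$ as $D_0^B$ is defined from $\delta$.

Since $r\le n$, we have $\delta\le\delta^*$. Let $\bar I$ be $I$ with its short and medium gaps filled. On the event of Lemma 2,
$$\delta^*(\bar I)=\delta(\bar I)\le\delta(I)+n^{3/4}. \tag{10}$$
Thus the minimum of $\delta^*$ exceeds that of $\delta$ by between $0$ and $n^{3/4}$, both over all $I$ and over $I\ni0$. Consequently,
$$\big|(D_0^B)^+-(D^*)^+\big|\le n^{3/4}. \tag{11}$$

On the same event,
$$D^*<-n^{3/4}\quad\text{implies}\quad D_0^B<0. \tag{12}$$
Indeed, suppose $D^B_0\ge0$. Then some minimizer $I$ of $\delta$ omits $0$. By Lemma 2(ii), time $0$ lies in no short or medium gap of $I$, since filling that gap would lower $\delta$. So $0\notin\bar I$. Now (10) gives $\delta^*(\bar I)\le\min\delta^*+n^{3/4}$, and hence $D^*\ge-n^{3/4}$.

### B.3 Two Independent Queues

Among subsets of $[-L,t]$ containing $B\cap[-L,t]$, let $V_t$ be the minimum of $\delta^*$. Let $U_t$ be the minimum over those that also contain $t$. Time $t$ either extends an interval or starts a new one. Allowing a new interval to touch the previous one changes no minimum, because $N_t-k\le\bar n$. Thus, for $-L<t\le0$,
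$$U_t=\min(U_{t-1}+N_t-k,\ V_{t-1}+\bar n),\qquad V_t=\min(U_t,V_{t-1}).$$
The difference $Q_t=U_t-V_t$ is a queue with a finite buffer:
$$Q_t=\min\big(\bar n,\ (Q_{t-1}+N_t-k)^+\big). \tag{13}$$
It starts from $0$ if $-L\in B$, and from $\bar n$ otherwise.

Put $\tilde Q=U_0-V_{-1}$, so that $|\tilde Q-Q_0|\le k$. For $T=[-L,0]$ we have $D^*=\tilde Q$. For $T=[-L,L]$, run the same recursion backward from $L$. It uses $N_L,\dots,N_1$ and yields an independent copy $\tilde Q'$. The interval through $0$ is then charged $\bar n$ twice, so
$$D^*=\tilde Q+\tilde Q'-\bar n.$$

The increments $N_t-k$ are i.i.d. They have mean $(k\gamma/2+o(1))/n$, variance tending to $k$, and bounded third absolute moments. By Donsker's theorem, the walk, with time divided by $n^2$ and space by $\bar n$, converges to Brownian motion with drift $k\gamma/2$ and variance $k$.

Recursion (13) is the two-sided Skorokhod reflection of the walk. This map is continuous in the uniform norm [Kruk *et al.*, 2007]. Hence $\tilde Q/n$ converges in law to that Brownian motion reflected in $[0,1]$, at time $M$.

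Reflected Brownian motion in $[0,1]$ with drift $\mu$ and variance $\sigma^2$ converges, from every starting point, to the density proportional to $e^{2\mu y/\sigma^2}$ [Harrison, 1985, Chapter 5]. Let $n\to\infty$ and then $M\to\infty$. For either choice of $B$,
$$D^*/n\Rightarrow Y\ \text{ on }[-L,0],\qquad D^*/n\Rightarrow Y+Y'-1\ \text{ on }[-L,L]. \tag{14}$$

### B.4 Proof of Theorem 2

Given $z_{-L}$ and $z_L$, the observations outside $[-L,L]$ are independent of the path inside. They amount to independent randomization, which cannot improve the best coverage. Theorem 1 therefore gives
$$P(D_0\le j)\le p_j(\mathbb Z)\le P\big(D_0^{\{-L,L\}}\le j\big),\qquad P(D_0<0)\le p_*(\mathbb Z)\le p_0(\mathbb Z).$$
The first pair of bounds also holds for $p_j(\mathbb Z_{\le0})$, with window $[-L,0]$ and $B=\{-L\}$.

For finite $\gamma$, the limits in (14) have continuous distributions. So (11), (12) and (14) prove the convergences in (5) and (6). For $\gamma\ne0$,
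$$P(Y+Y'<1)=\frac{\gamma^2}{(e^\gamma-1)^2}\int_0^1we^{\gamma w}\,dw,$$
which evaluates to (5). For $\gamma=0$, symmetry gives $1/2$.

Now let $\gamma=\pm\infty$. Fix a finite $\gamma'$, and put $\alpha'=k+k\gamma'/(2n)$ and $\lambda_i'=\lambda_i\alpha'/\alpha$. For large $n$, use independent auxiliary randomness to obtain sets $A'_t$ with rates $\lambda'_i$. Delete elements of $A_t$ if $\gamma=\infty$, and add elements if $\gamma=-\infty$. Keep the original matrices $J_t$.

Property (∗) still holds, so (11), (12) and (14) apply to the new deficits with parameter $\gamma'$. By Lemma 1(ii), the limits for $\gamma'$ are asymptotic upper bounds for the original probabilities when $\gamma=\infty$, and lower bounds when $\gamma=-\infty$. Letting $\gamma'\to\gamma$ completes the proof. ∎

### B.5 Proof of Corollary 1

The maximal ergodic inequality gives
$$P\Big(\sup_{j\ge1}\frac1j\sum_{w=1-j}^0N_w\ge k\Big)\le\frac\alpha k.$$
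So with probability at least $1-\alpha/k$, we have $S_0-S_u<0$ for all $u<0$. By the strong law, almost surely $n-k+S_0-S_{-L}<0$ for some $L$.

On $T=[-L,0]$, every $I\not\ni0$ can then be strictly improved: add $(\max I,0]$ to it, or replace it by $T$ if it is empty. Hence $D_0<0$.

The event that some past window decodes $z_0$ thus has probability at least $1-\alpha/k$. This event is determined by $(x_t)_{t\le0}$, and on it so is $z_0$. The Markov property gives the claim. ∎

## Appendix C: Proof of Theorem 3

A map is *nonsingular* if preimages of Lebesgue-null sets are null. We repeatedly use that two independent random variables that are almost surely equal are constant.

**Lemma 3.** *Let $\phi:\mathbb R^n\to\mathbb R^n$ be Borel and nonsingular. Suppose that resampling any one coordinate of a standard Gaussian input almost surely changes at most one output coordinate. Then almost everywhere $\phi(y)_i=\phi_i(y_{\sigma(i)})$ for some permutation $\sigma$ and Borel maps $\phi_i$.*

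*Proof.* Take independent Gaussian vectors $y,y'$. Consider the cube whose $2^n$ vertices take each coordinate from $y$ or from $y'$. Antipodal vertices have independent images with densities, so these images differ in all $n$ coordinates. Every shortest path between antipodes must therefore change each output coordinate exactly once.

Label each edge by the one output coordinate that it changes. Edges sharing a vertex lie on such a path, so their labels differ. The two routes across a square change the same two coordinates, so opposite edges have equal labels. Thus all edges in direction $j$ share a label $\tau_j$.

This label is a function of $(y,y'_j)$ and also of $(y',y_j)$. By conditional independence, it is a function of $(y_j,y'_j)$. The $\tau_j$ are therefore independent. They are also distinct, so their supports are $n$ disjoint nonempty subsets of $[n]$, and each $\tau_j$ is constant. Output $\tau_j$ is then unchanged when all inputs other than $j$ are resampled, so it depends only on $y_j$. ∎

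Fix $W>n$, and couple the two models so that their observations agree. Let $\mathcal E_t^-$ and $\mathcal E_t^+$ be the events that $[t-W+1,t]$ and $[t,t+W-1]$ are quiet in the true model. Hats denote the fitted model.

**Step 1: Comparing dimensions.** In any window, $x_T$ lies in a $C^1$ image of $\mathbb R^{\dim\hat\theta}$ determined by the fitted pattern. By Theorem 1(c), almost surely
$$\rho(\emptyset)\le\dim\hat\theta. \tag{15}$$

On a window of length $W$, formula (3) and $kW>n$ give $\rho(\emptyset)\ge n_sW+n$, with equality exactly when the window is quiet. Fitted quiet windows have positive probability and $\dim\hat\theta=\hat n_sW+\hat n$. Hence the dimensions agree, and $\hat{\mathcal E}_t^\pm\subseteq\mathcal E_t^\pm$ almost surely.

On a quiet window, $\delta(I)=n-k|I|$ for $I\ne\emptyset$. The whole window is thus the unique minimizer, and all its states are decoded.

On $[-W+1,W]$ with both halves quiet, (3) gives $\rho(\emptyset)=2n_sW+n+|A_1|$. So (15) yields
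$$|A_1|\le|\hat A_1|\quad\text{on }\hat{\mathcal E}_0^-\cap\hat{\mathcal E}_1^+. \tag{16}$$

**Step 2: Constructing $h$.** Given $\hat z_t$, the fitted past and future are independent. Both $\hat{\mathcal E}_t^-$ and $\hat{\mathcal E}_t^+$ have positive conditional probability. For the future event this follows from A1. For the past event, A2 and A3 show that $\hat z_t$ has a positive density on that event.

On the intersection of the two events, the past and future decoders agree, since both return $z_t$. Given $\hat z_t$, each decoder is therefore constant on its own event, with a common value $h(\hat z_t)$. The Borel map $h=(h^s,h^c)$ depends neither on $t$ nor on the coupling, and
$$z_t=h(\hat z_t)\quad\text{on }\hat{\mathcal E}_t^-\cup\hat{\mathcal E}_t^+. \tag{17}$$
Since $\hat{\mathcal E}_t^+$ is independent of $\hat z_t$, the map $h$ is nonsingular and $\hat g=g\circ h$ almost everywhere.

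**Step 3: Separating the coarse coordinates.** The event in (16) has positive probability given $(\hat z_0,\hat z_1)$. By (17), almost surely $h^c(\hat z_1)$ and $F(h^c(\hat z_0))$ differ in at most $|\hat A_1|$ coordinates.

Taking $\hat A_1=\emptyset$ gives
$$h^c(\hat s_1,\hat F(\hat c))=F(h^c(\hat s_0,\hat c))$$
for almost every $(\hat s_0,\hat s_1,\hat c)$. Hence $h^c$ does not depend on $\hat s$, and $h^c\circ\hat F=F\circ h^c$.

Taking $\hat A_1=\{j\}$ gives the hypothesis of Lemma 3 for $h^c$. This proves the component-wise form. Relabel the coordinates so that $\sigma$ is the identity. Each $h_i$ is nonsingular because $h^c$ is.

**Step 4: Passing to arbitrary patterns.** The matrix $\partial_{\hat s}\hat g$ has rank $n_s$ almost everywhere. Otherwise, with positive probability a fitted quiet window would lie where $\hat\theta\mapsto x_T$ has rank below $n_sW+n$. By the area formula, the image of that set has zero $(n_sW+n)$-dimensional measure, contradicting Theorem 1(c).

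It follows that $h^s(\cdot,\hat c)$ is nonsingular for almost every $\hat c$. Indeed, $\hat g=g\circ h$, and $\hat g(\cdot,\hat c)$ maps sets of positive measure to sets of positive $n_s$-dimensional measure, whereas $g(\cdot,h^c(\hat c))$ maps null sets to sets of zero $n_s$-dimensional measure.

Given a fitted pattern $a$, Step 3 shows that $h(\hat z_T)=\Phi_a(\theta')$ for some $\theta'$. The coarse part of $\theta'$ has a density because the $h_i$ are nonsingular. Its fine part has a density given the fitted coarse path, by the preceding paragraph. By A2, the law of $h(\hat z_T)$ given $a$ is therefore absolutely continuous with respect to the law of $z_T$ given $a$.

Almost sure statements about true paths consequently hold for $h(\hat z_T)$. In particular, $\chi_t(x_T)\in\{h(\hat z_t),?\}$, which gives $z_t=h(\hat z_t)$ on $\{D_t<0\}$.

By Theorem 1(c), almost surely a true window of length $W$ is quiet exactly when $x_T$ lies in the image of the true quiet paths. This statement also transfers, so $\hat{\mathcal E}^\pm_t=\mathcal E_t^\pm$ almost surely.

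By (17), we now have $A_1=\hat A_1$ on $\mathcal E_0^-\cap\mathcal E_1^+$. In each model, the innovation set at time $1$ is independent of that event. So $\hat\lambda_i=\lambda_i$, which proves (a).

**Step 5: Invertibility.** Under A4, take $W$ at least as large as the encoder's window. The quiet events coincide, and $A_1=\hat A_1$ on $\mathcal E_0^-\cap\mathcal E_1^+$. Steps 2 and 3 therefore apply with the models exchanged. They give a map $\hat h$, with component-wise coarse part, such that $\hat z_t=\hat h(z_t)$ on $\mathcal E_t^+$.

This event is independent of $z_t$, and also of $\hat z_t$. So $h$ and $\hat h$ are mutually inverse almost everywhere, and each $h_i$ is invertible up to null sets.

Conditioning on $\mathcal E_0^+$ changes neither the law of $z_0$ nor that of $\hat z_0$. Conditioning on $\mathcal E_0^-\cap\mathcal E_1^+$ changes neither model's transition kernel from time $0$ to time $1$. By (17), the bijection $h$ carries the fitted marginal and kernel to the true ones. This proves (b).

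**Step 6: The fine block.** By (b), we may take $z_t=h(\hat z_t)$ for all $t$. Let $K$ and $\hat K$ be the fine transition kernels. The pairs $(z_0,c_1)$ and $(\hat z_0,\hat c_1)$ generate the same $\sigma$-field up to null sets. Under A5, computing the conditional law of $s_1$ in each model gives
$$K\big(h^s(\hat s_0,\hat c_0),\cdot\big)=h^s(\cdot,\hat c_1)_\#\,\hat K(\hat s_0,\cdot)\quad\text{almost surely}.$$

On $\{\hat A_1=[n]\}$, the triple $(\hat s_0,\hat c_0,\hat c_1)$ has a positive density. So this identity holds for Lebesgue-almost every triple. Its right side does not involve $\hat c_0$, and $s\mapsto K(s,\cdot)$ is injective. Hence $h^s$ does not depend on $\hat c$. Since $h=h^s\times h^c$ is bijective up to null sets, so is $h^s$. This proves (c). ∎
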